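# Exact Delay Limits of Linear Distributed Voltage and Current Control of Multi-Terminal HVDC Transmission Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed controllers for multi-terminal HVDC (MTDC) systems restore the voltage and share the load, but communication delays can destabilize them. This paper determines how much of this effect is unavoidable. The grid is a known resistive-capacitive network, and the delays are constant and unknown. The controllers are linear, time-invariant and of arbitrary finite order, and they may relay any number of signals over a strongly connected graph. For every stabilizing delay-free design, we find the exact supremum of the delay margin over all its implementations. If the delays vary independently from link to link, we show that slack-terminal voltage regulation and power sharing can be achieved for all delays if and only if the slack terminal carries at least half of the load. The method extends to general linear plants. We characterize the controllers that have a strongly delay-independent implementation and, for stable plants, the stationary objectives that such implementations can enforce.

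## 1. Introduction

The terminals of an MTDC system may be hundreds of kilometres apart. They must nevertheless hold the DC voltage together and divide any load change in agreed proportions. Droop control does this only approximately, so secondary controllers exchange messages, and the messages arrive late.

Andreasson et al. (2013) proposed a distributed averaging controller that restores the voltage of one slack terminal and shares the currents exactly. It loses stability in their simulations as the delay grows, and they left delay bounds as an open problem. Other averaging designs for DC grids are given by Andreasson et al. (2017), Tucci et al. (2016) and Trip et al. (2019). The analysis of a particular design cannot show whether a delay limit is caused by the implementation, by the chosen closed-loop response, or by the objectives themselves.

Several general results come close to this question. Without communication, stabilizability is decided by the fixed modes (Wang and Davison, 1973). Communication removes that obstacle (Liu et al., 2019), and optimal controllers are available for certain known delay patterns (Lamperski and Doyle, 2013). For unknown delays, scattering transformations give delay-independent stability under passivity or sector assumptions (Anderson and Spong, 1989; Hirche et al., 2009). The best delay margin of a single loop has been bounded in terms of unstable plant poles (Middleton and Miller, 2007; Ringh et al., 2019). The limits found below have a different cause, and they occur for stable plants.

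Our starting point is a known symmetry. Shifting the time axis at one node changes the delays of its links but no round-trip time. This fact limits clock synchronization (Lundelius and Lynch, 1984), and Lücken et al. (2013) use it to reduce the number of delays in a network. In a control system the shift acts on the communication links but not on the physical couplings. Every implementation of a controller therefore has to cope with the same family of phase-rotated plants. Our main contribution is a converse. We construct implementations for which only the rotated plants matter, along a path that joins the controller to a decentralized one.

Section 2 fixes notation, and Section 3 defines the problem. Section 4 treats general plants. Section 5 gives the optimal delay margin of MTDC systems, the attainable objectives, and a bandwidth limit. Section 6 applies the results to a four-terminal system, and Section 7 concludes.

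## 2. Notation

Let $\mathrm i$ be the imaginary unit, $\mathbb T$ the unit circle and $\bar{\mathbb D}$ the closed unit disc. The vector of ones is $\mathbf 1$, and $e_1$ is the first unit vector. A transfer matrix is *stable* if it is real rational, proper and has no pole with $\operatorname{Re}s\ge0$.

Signals and matrices are partitioned among $n\ge2$ stations, and *block diagonal* refers to this partition. For $d\in\mathbb T^n$, the matrix $D$ is block diagonal with blocks $d_iI$ of the sizes required by the context. Thus $DND^{-1}$ has blocks $(d_i/d_j)N_{ij}$. We call $d$ *constant* if all its entries are equal.

## 3. Model and problem setup

As in Andreasson et al. (2013), the MTDC system is modelled by
$$C\dot V=-LV+I^{\rm inj}+u. \tag{1}$$
Here $V$ is the deviation from the nominal voltage, $C$ is the positive diagonal matrix of capacitances, and $L$ is the conductance Laplacian of a connected grid. The current $I^{\rm inj}$ is constant and unknown. Terminal $i$ measures $V_i$ and sets $u_i$. Fix weights $w_i\ge0$ and shares $k_i>0$ with $\mathbf 1^Tw=\mathbf 1^Tk=1$.

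**Objective 1.** For every $I^{\rm inj}$, $w^TV(t)\to0$. The choice $w=e_1$ makes terminal 1 the slack terminal.

**Objective 2.** For every $I^{\rm inj}$, $u(t)\to-(\mathbf 1^TI^{\rm inj})k$.

We also consider a general plant
$$\dot x=Ax+Bu,\qquad y=Hx+\delta,\qquad G(s)=H(sI-A)^{-1}B, \tag{2}$$
where $\delta$ is a constant disturbance and station $i$ has access to the vectors $y_i$ and $u_i$. To put (1) in this form, absorb a local droop term $-\kappa V$, $\kappa>0$, into the plant. Then $A$ is Hurwitz and
$$y=V,\qquad G(s)=(sC+L+\kappa I)^{-1},\qquad \delta=G(0)I^{\rm inj}. \tag{3}$$
This does not change the class of controllers defined below.

The stations communicate over a strongly connected directed graph. Each link $e$ has a label $\ell(e)\in\{1,\dots,q\}$, and every label is used. The delay of $e$ is $\tau_e=\tau_{\ell(e)}$, where $\tau\in[0,\infty)^q$ is unknown. Any such labelled graph is called a *delay model*. Four cases are of particular interest, and the first three have no loops.

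- **(I) Independent delays.** All labels are distinct.
- **(S) Symmetric delays.** Links come in opposite pairs, with one label per pair.
- **(C) Common delay.** Links come in opposite pairs, and $q=1$.
- **(R) Reproduced delays.** Every label also occurs on a loop, so that some station can apply that delay to its own signals.

Let $\tau_W$ be the total delay along a walk $W$. A *controller* has states $\xi_i\in\mathbb R^{r_i}$ and the form
$$\begin{bmatrix}u_i(t)\\ \dot\xi_i(t)\end{bmatrix}=\sum_j\sum_{W:\,j\to i}M_W\begin{bmatrix}y_j(t-\tau_W)\\ \xi_j(t-\tau_W)\end{bmatrix}. \tag{4}$$
The sum is finite and includes the empty walk at $i$. The real matrices $M_W$ may depend on the plant but not on $\tau$.

For $z\in\mathbb C^q$, put $z_e=z_{\ell(e)}$ and let $z^W$ be the product of the $z_e$ along $W$. We identify the controller with the polynomial matrix $M(z)$ that has blocks $\sum_{W:j\to i}M_Wz^W$. Its *nominal part* is $M(\mathbf 1)$.

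For a constant, possibly complex matrix $N$, let $\mathcal A(N)$ be the closed-loop state matrix under the delay-free law $(u_i,\dot\xi_i)=\sum_jN_{ij}(y_j,\xi_j)$. Put
$$p(s,z)=\det\big(sI-\mathcal A(M(z))\big).$$
The closed loop is a retarded system. It is exponentially stable if and only if $p(s,e^{-s\tau})\ne0$ for $\operatorname{Re}s\ge0$ (Hale and Verduyn Lunel, 1993). Its equilibrium does not depend on $\tau$. Objectives met at $\tau=0$ are therefore met whenever the closed loop is stable.

The *delay margin* is the supremum of the $\bar\tau$ for which the closed loop is exponentially stable for all $\tau\in[0,\bar\tau]^q$. A controller is *delay-independent* if its margin is infinite. It is *strongly delay-independent* if $\mathcal A(M(z))$ is Hurwitz for all $z\in\bar{\mathbb D}^q$. This standard notion (see Bliman, 2002) implies delay independence and persists under small changes of the coefficients.

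Finally, let $\Gamma$ be the compact group of all $d\in\mathbb T^n$ for which there is $z(d)\in\mathbb T^q$ with
$$z(d)_e=d_i/d_j\quad\text{for every link } e:j\to i.$$
Products along walks telescope, so every controller satisfies
$$M(t\,z(d))=D\,M(t\mathbf 1)\,D^{-1},\qquad d\in\Gamma,\ t\in[0,1]. \tag{5}$$
In model (I), $\Gamma=\mathbb T^n$. Up to a common phase, $\Gamma$ is $\{\pm1\}^n$ in model (S) and $\{\mathbf 1\}$ in model (R). In model (C) it is $\{\mathbf 1,\sigma\}$ if the graph is bipartite with colouring $\sigma\in\{\pm1\}^n$, and $\{\mathbf 1\}$ otherwise.

## 4. Distributed control of general plants

### 4.1 Implementing a given controller

The following theorem decides which delay-free controllers can be made strongly delay-independent.

**Theorem 1.** *Consider the plant (2), any delay model and fixed orders $r_i$. Let*
$$\mathcal S=\{N\text{ real}:\ \mathcal A(DND^{-1})\text{ is Hurwitz for all }d\in\Gamma\}.$$
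*A matrix $N$ is the nominal part of a strongly delay-independent controller if and only if a path in $\mathcal S$ joins $N$ to a block diagonal matrix.*

**Remark 1.** The condition contains no delays, and the graph enters only through $\Gamma$. In model (I), a directed ring is thus as capable as the complete graph.

The proof uses round trips to move the controller along the path. If some round trip has a noticeable phase shift, the controller falls back to the decentralized end. Otherwise the delays act almost as in (5). The switch is made by a standard peak function.

**Lemma 1.** *For each $\varepsilon>0$ there is a real polynomial $\psi_\varepsilon$ with $\psi_\varepsilon(1)=1$ such that, for $\zeta\in\bar{\mathbb D}$,*
$$\operatorname{dist}(\psi_\varepsilon(\zeta),[0,1])<\varepsilon,\qquad\text{and}\qquad |\psi_\varepsilon(\zeta)|<\varepsilon\ \text{ if }|\zeta-1|\ge\varepsilon .$$

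*Proof.* For $0<a<1$, let $f(\zeta)=((1-\zeta)/2)^a$. Then $f(1)=0$, $|f|\le1$ and $|\arg f|\le a\pi/2$ on $\bar{\mathbb D}$. As $a\to0$, $f\to1$ uniformly on the part of $\bar{\mathbb D}$ where $|\zeta-1|\ge\varepsilon$. The Taylor series of $f$ is real and converges uniformly on $\bar{\mathbb D}$. Take $a$ small, let $f_m$ be a long partial sum, and put $\psi_\varepsilon=1-f_m+f_m(1)$. ∎

**Lemma 2.** *Let $N(t)$ be a real matrix polynomial with $N(0)$ block diagonal. There are controllers $M_\varepsilon$ with nominal part $N(1)$ and the following property. If $\varepsilon_\nu\to0$ and $z_\nu\to z$ in $\bar{\mathbb D}^q$, then a subsequence of $M_{\varepsilon_\nu}(z_\nu)$ converges either to $N(0)$, or to $DN(t)D^{-1}$ with $t\in[0,1]$, $d\in\Gamma$ and $z=z(d)$.*

*Proof.* For each $i$, choose a walk from 1 to $i$ and a walk from $i$ to 1. Let $\alpha_i(z)$ and $\beta_i(z)$ be their monomials. Let $\chi(z)$ be the arithmetic mean of the monomials
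$$\alpha_i\beta_i\quad(i=1,\dots,n),\qquad \alpha_jz_e\beta_i\quad(e:j\to i\text{ a link}).$$
Each of these belongs to a closed walk at station 1, and $|\chi|\le1$ on $\bar{\mathbb D}^q$. Define
$$M_\varepsilon(z)=N(0)+\operatorname{diag}(\alpha_iI)\,\big[N(\psi_\varepsilon(\chi(z)))-N(0)\big]\operatorname{diag}(\beta_jI). \tag{6}$$
Every monomial in block $(i,j)$ belongs to a walk from $j$ to $i$. Hence (6) is a controller, and $M_\varepsilon(\mathbf 1)=N(1)$.

By Lemma 1, $\psi_{\varepsilon_\nu}(\chi(z_\nu))$ tends to some $t\in[0,1]$ along a subsequence. If $\chi(z)\ne1$, then $t=0$ and the limit of (6) is $N(0)$.

If $\chi(z)=1$, all the averaged monomials equal 1, because they lie in $\bar{\mathbb D}$. Put $d_i=\alpha_i(z)$. From $\alpha_i\beta_i=1$ we get $|d_i|=1$ and $\beta_i=1/d_i$. From $\alpha_jz_e\beta_i=1$ we get $z_e=d_i/d_j$. Thus $d\in\Gamma$ and $z=z(d)$. Since $DN(0)D^{-1}=N(0)$, the limit of (6) is $DN(t)D^{-1}$. ∎

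*Proof of Theorem 1.* If $M$ is strongly delay-independent, then $M(t\mathbf 1)\in\mathcal S$ for $t\in[0,1]$ by (5). The matrix $M(0)$ involves only empty walks, so it is block diagonal.

Conversely, suppose that a path exists. The set $\mathcal S$ is open because $\Gamma$ is compact. We may therefore take the path to be a polynomial $N(t)$, with $N(0)$ block diagonal and $N(1)=N$. Suppose that none of the controllers of Lemma 2 is strongly delay-independent. Then there are $\varepsilon_\nu\to0$ and a convergent sequence $z_\nu$ for which $\mathcal A(M_{\varepsilon_\nu}(z_\nu))$ is not Hurwitz. By Lemma 2, a subsequence of these matrices converges to a Hurwitz matrix. This is impossible, since the Hurwitz matrices form an open set. ∎

### 4.2 Stationary objectives

From now on $A$ is Hurwitz. Let $N$ be a stabilizing delay-free controller with state matrix $F$ and transfer matrix $K(s)$. The closed-loop transfer matrix from $\delta$ to $u$ is $Q=(I-KG)^{-1}K$, and it is stable. Put $G_d=D^{-1}GD$ and $\Delta_d=G-G_d$. The controller $DND^{-1}$ has transfer matrix $DKD^{-1}$, so
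$$\det(sI-\mathcal A(DND^{-1}))=\det(sI-A)\det(sI-F)\det(I-KG_d). \tag{7}$$
Since $I-KG_d=(I-KG)(I+Q\Delta_d)$, we obtain
$$\frac{\det(sI-\mathcal A(DND^{-1}))}{\det(sI-\mathcal A(N))}=\det\big(I+Q(s)\Delta_d(s)\big),\qquad\operatorname{Re}s\ge0 . \tag{8}$$

The next theorem leaves the controller and its order free, and prescribes only the steady state.

**Theorem 2.** *Consider the plant (2) with $A$ Hurwitz, any delay model, and a real matrix $Q_*$. Let*
$$\Omega=\{Q\text{ real and constant}:\ \det(I+Q\Delta_d(0))\ne0\text{ for all }d\in\Gamma\}.$$
*There is a strongly delay-independent controller with $u(t)\to Q_*\delta$ for all $\delta$ if and only if $Q_*$ lies in the connected component of $0$ in $\Omega$.*

**Remark 2.** The plant enters only through $G(0)$. The set $\Omega$ is semialgebraic, so the condition is decidable for rational data (Basu et al., 2006), although the controller order is unbounded.

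We need a parametrized form of internal model control (Garcia and Morari, 1982).

**Lemma 3.** *Let $Q_t=\sum_{l=1}^mt^lR_l(s)$ with every $R_l$ stable. There is a real matrix polynomial $N(t)$, with $N(0)$ block diagonal, such that for $t\in[0,1]$ the controller $N(t)$ is stabilizing and gives $Q=Q_{t^2}$.*

*Proof.* Place all states at station 1. They consist of a model $\dot{\hat x}=A\hat x+Bu$ and minimal realizations of the $R_l$. Drive each $R_l$ by $t(y-H\hat x)$, call its output $v_l$, and set $u=\sum_lt^{2l-1}v_l$. In the coordinates $x-\hat x$, filter states and $\hat x$, the closed loop is block triangular with Hurwitz diagonal blocks. The transfer matrix from $\delta$ to $y-H\hat x$ is the identity, so $Q=Q_{t^2}$. At $t=0$ the controller reads no measurement and gives $u=0$. ∎

*Proof of Theorem 2.* The set $\Omega$ is open, so its components are path connected.

*Sufficiency.* Choose a real polynomial path $P(t)$ in $\Omega$ with $P(0)=0$ and $P(1)=Q_*$. There is $\eta\in(0,1/2)$ such that $\det(I+P(\lambda)\Delta_d(s))\ne0$ for $d\in\Gamma$ and $\operatorname{Re}s\ge0$ in both of the following cases:

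- $\operatorname{dist}(\lambda,[0,1])\le\eta$ and $|s|\le\eta$, by compactness;
- $|\lambda|\le\eta$, because $P(0)=0$ and $\Delta_d(s)$ is uniformly bounded.

Let $h(s)=\psi_\eta(\eta/(s+\eta))$ and $Q_t(s)=P(t\,h(s))$ for $t\in[0,1]$. If $|s|\le\eta$, the first case applies to $\lambda=t\,h(s)$. If $|s|\ge\eta$, then $|\eta/(s+\eta)-1|\ge1/2$, and the second case applies. By (8), the path of Lemma 3 lies in $\mathcal S$. Theorem 1 gives a strongly delay-independent controller with stationary gain $Q_1(0)=Q_*$.

*Necessity.* Write $G_0=G(0)$. Call a matrix *decentralized* if it equals $(I-KG_0)^{-1}K$ for a real block diagonal $K$. For such a matrix $Q$,
$$\det(I+Q\Delta_d(0))=\frac{\det(I-KD^{-1}G_0D)}{\det(I-KG_0)}=1. \tag{9}$$

Theorem 1 gives a path in $\mathcal S$ from the nominal part to a block diagonal controller. As $\mathcal S$ is open, we may assume that the state matrix of this last controller is invertible. By (8), the stationary gains along the path form a path in $\Omega$. By (7), it ends at a decentralized matrix, with gain $K=\operatorname{diag}(K_1,\dots,K_n)$ say.

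It remains to join this matrix to $0$. Let $K^{(i)}$ retain the first $i$ blocks of $K$ and set the others to zero. After scaling $K$ by a factor close to 1, every $I-K^{(i)}G_0$ is invertible. Let $Q^{(i)}$ be the corresponding decentralized matrices, so that $Q^{(0)}=0$.

Consider a point $Q$ on the segment from $Q^{(i-1)}$ to $Q^{(i)}$. The matrix $Q-K^{(i)}(I+G_0Q)$ is affine in $Q$. It vanishes outside block row $i$ at both ends of the segment, and hence on all of it. Likewise, $Q-(I+QG_0)K^{(i)}$ vanishes outside block column $i$. At all but finitely many points of the segment, the matrix
$$K'=Q(I+G_0Q)^{-1}=(I+QG_0)^{-1}Q$$
is defined, and it then differs from $K^{(i)}$ only in block $(i,i)$. At these points $Q=(I-K'G_0)^{-1}K'$ is decentralized. By continuity, the determinant in (9) equals 1 on the whole segment, which therefore lies in $\Omega$. ∎

## 5. MTDC control

For the MTDC system, the *nominal response* of a controller is the closed-loop transfer matrix $X(s)$ from $I^{\rm inj}$ to $V$ at $\tau=0$. By (3), $X=G+GQG$. Define
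$$L_d=D^{-1}LD,\qquad g_d(X)=\det\big(I+(L_d-L)X\big).$$
Since $C$ is diagonal, $G_d^{-1}-G^{-1}=L_d-L$. For any matrix $Q$ and $X=G+GQG$, this gives $I+(L_d-L)X=G_d^{-1}(I+\Delta_dQ)G$. Hence
$$\det(I+Q\Delta_d)=g_d(X). \tag{10}$$
The function $g_d$ does not depend on $s$, which makes an exact result for finite delays possible.

### 5.1 The optimal delay margin

Given $X$, call a delay vector $\tau$ *resonant* if there are $\omega>0$ and $d\in\Gamma$ with
$$e^{-\mathrm i\omega\tau}=z(d),\qquad g_d(X(\mathrm i\omega))=0. \tag{11}$$

**Theorem 3.** *Consider the MTDC system (1) with any delay model. Let $X$ be the response of a stabilizing delay-free controller. The supremum of the delay margin, over all controllers (4) that are stabilizing at $\tau=0$ and have nominal response $X$, is*
$$\tau^*(X)=\inf\{\max_l\tau_l:\ \tau\text{ is resonant}\},\qquad\inf\emptyset=\infty .$$

**Remark 3.** The second equation in (11) says that the delay-free controller, connected to the grid with $L$ replaced by $L_d$, has a closed-loop eigenvalue at $\mathrm i\omega$. No path condition is needed in this theorem.

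*Proof.* If $\tau$ is resonant, then (5), (8) and (10) give $p(\mathrm i\omega,e^{-\mathrm i\omega\tau})=0$ for every controller with response $X$. So no margin exceeds $\tau^*(X)$. We now fix $0<\bar\tau<\tau^*(X)$ and construct a controller with margin at least $\bar\tau$.

*Step 1: the relevant phases.* Put $\omega_1=2\pi/(n\bar\tau)$, and define the closed set
$$\mathcal R=\{(\omega,d)\in[\omega_1,\infty)\times\Gamma:\ e^{-\mathrm i\omega\tau}=z(d)\text{ for some }\tau\in[0,\bar\tau]^q\}.$$
Suppose that $e^{-\mathrm i\omega\tau}=z(d)$ with $\omega\ge0$, $\tau\in[0,\bar\tau]^q$ and $d$ not constant. Then some link has $z(d)_e\ne1$. This link lies on a directed cycle $W$ of at most $n$ links, and $z(d)^W=1$. So $\omega\tau_W\ge2\pi$, and $(\omega,d)\in\mathcal R$.

On $\mathcal R$, the function $g_d(X(\mathrm i\omega))$ has no zero, and it tends to 1 uniformly as $\omega\to\infty$. Its modulus is thus at least some $c\in(0,1]$. Moreover, $(\omega,d)\in\mathcal R$ implies $(\omega/\lambda,d)\in\mathcal R$ for $0<\lambda\le1$, as is seen by replacing $\tau$ with $\lambda\tau$.

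*Step 2: a path by time scaling.* Define the stable, strictly proper matrices
$$Z_t(s)=\begin{cases}G(s/(1-2t)),&0\le t<1/2,\\ 0,&t=1/2,\\ X(s/(2t-1)),&1/2<t\le1.\end{cases}$$
As $G$ and $X$ vanish at infinity, $Z_t(\mathrm i\omega)$ is continuous on the compact set $[0,1]\times[\omega_1,\infty]$. For $t\le1/2$ we have $g_d(Z_t(\mathrm i\omega))=1$, by (10) with $Q=0$ and because $g_d(0)=1$. For $t>1/2$, Step 1 applies. Hence $|g_d(Z_t(\mathrm i\omega))|\ge c$ on $\mathcal R$ for all $t\in[0,1]$.

*Step 3: making the path realizable.* Put $\tilde Z_0=G$, $\tilde Z_m=X$, and
$$\tilde Z_l=G+\frac{Z_{l/m}-G}{1+\mu s}\quad(0<l<m),\qquad X_t=\sum_{l=0}^m\binom ml t^l(1-t)^{m-l}\tilde Z_l .$$
By strict properness, $\tilde Z_l\to Z_{l/m}$ uniformly on the imaginary axis as $\mu\downarrow0$. By Bernstein's approximation theorem, we can take $m$ large and then $\mu$ small so that
$$g_d(X_t(\mathrm i\omega))\ne0\quad\text{for }(\omega,d)\in\mathcal R,\ t\in[0,1]. \tag{12}$$
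Each $\tilde Z_l-G$ is stable and $O(s^{-2})$ at infinity, and $G^{-1}$ is a polynomial of degree one. Therefore $Q_t=G^{-1}(X_t-G)G^{-1}$ is a polynomial in $t$ with stable coefficients, and $Q_0=0$. Lemma 3 gives stabilizing controllers $N(t)$ with responses $X_{t^2}$. Lemma 2 then gives controllers $M_\varepsilon$ with nominal response $X$.

*Step 4: stability.* Suppose that, for some $\varepsilon_\nu\to0$ and $\tau_\nu\in[0,\bar\tau]^q$, the closed loops have roots $\mathrm i\omega_\nu$ with $\omega_\nu\ge0$. The matrices (6) are bounded on $\bar{\mathbb D}^q$ uniformly for $\varepsilon\le1$, so the $\omega_\nu$ are bounded. Pass to a subsequence with $\omega_\nu\to\omega$ and $\tau_\nu\to\tau$.

The matrix $\mathcal A(N(0))$ is Hurwitz. By Lemma 2, $\mathrm i\omega$ must therefore be an eigenvalue of some $\mathcal A(DN(t)D^{-1})$ with $e^{-\mathrm i\omega\tau}=z(d)$. If $d$ is constant, this matrix is $\mathcal A(N(t))$, which is Hurwitz. Otherwise $(\omega,d)\in\mathcal R$, and (8), (10) and (12) exclude the eigenvalue.

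So for small $\varepsilon$ there is no imaginary root for any $\tau\in[0,\bar\tau]^q$. The roots in the right half plane are uniformly bounded, and by Rouché's theorem their number is constant on this box. It is zero at $\tau=0$. ∎

### 5.2 Objectives attainable for all delays

An ideal controller would enforce $w^TV=0$ and $u\in\operatorname{span}(k)$ at every instant. Its response $X_*(s)$ is the upper left $n\times n$ block of $\mathcal B(sC+L)^{-1}$, where
$$\mathcal B(Y)=\begin{bmatrix}Y&-k\\ w^T&0\end{bmatrix},\qquad\det\mathcal B(Y)=w^T\operatorname{adj}(Y)\,k .$$
By the matrix-tree theorem, $\operatorname{adj}(L)$ is a positive multiple of $\mathbf 1\mathbf 1^T$. Hence $X_*$ is analytic near $s=0$. A stabilizing controller meets Objectives 1 and 2 if and only if $X(0)=X_*(0)$. The matrix determinant lemma and $\operatorname{adj}(L_d)=D^{-1}\operatorname{adj}(L)D$ give
$$g_d(X_*(0))=\frac{\det\mathcal B(L_d)}{\det\mathcal B(L)}=(w^T\bar d)(k^Td). \tag{13}$$
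All grid parameters have cancelled, and Theorem 2 takes the following explicit form.

**Theorem 4.** *Consider the MTDC system (1). A strongly delay-independent controller that meets Objectives 1 and 2 exists*

1. *in model (I), if and only if some terminal $i$ has both $k_i>1/2$ and $w_i>1/2$;*
2. *in model (S), if and only if $(w^T\sigma)(k^T\sigma)>0$ for all $\sigma\in\{\pm1\}^n$;*
3. *in model (C), if and only if the communication graph is not bipartite or its colouring $\sigma$ satisfies $(w^T\sigma)(k^T\sigma)>0$;*
4. *in model (R), always.*

**Remark 4.** Read $k$ and $w$ as voting weights. In model (S), they must have the same majority coalitions and no ties. In model (I), one terminal must be a majority by itself in both.

*Proof.* By Theorem 2 and (10), a controller exists if and only if $X_*(0)$ can be joined to $G(0)$ through real matrices $X$ with $g_d(X)\ne0$ for all $d\in\Gamma$.

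*Necessity.* If $\sigma\in\Gamma$ is real, then $g_\sigma$ is real along the path and equals 1 at $G(0)$. So (13) is positive at $\sigma$, which covers (S) and (C).

In model (I), neither $k^Td$ nor $w^T\bar d$ vanishes on $\mathbb T^n$. Nonnegative lengths, none of which exceeds the sum of the others, form a closed and possibly degenerate planar polygon. Hence $k_i>1/2$ and $w_j>1/2$ for some $i$ and $j$. Let $d_i$ traverse $\mathbb T$ once, with all other entries equal to 1. If $i\ne j$, then $k^Td$ has winding number 1 and $w^T\bar d$ has winding number 0. But the winding number of $g_d$ is constant along the path, and it is zero at $G(0)$. So $i=j$.

*Sufficiency.* In each case,
$$(w^T\bar d)(k^Td)\notin(-\infty,0]\quad\text{for all }d\in\Gamma. \tag{14}$$
In model (I) this holds because $d_i\,w^T\bar d$ and $\bar d_i\,k^Td$ both have positive real part. In the other models it is immediate. In particular, $k^Td\ne0$ on $\Gamma$.

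First replace $w$ by $(1-t)w+tk$, $t\in[0,1]$. The matrix $X_*(0)$ moves continuously, and (13) becomes $(1-t)(w^T\bar d)(k^Td)+t|k^Td|^2$. This is nonzero by (14).

For $w=k$ we have $X_*(0)=\lim_{\rho\to\infty}(L+\rho kk^T)^{-1}$, as is seen by putting $1/\rho$ in the lower right corner of $\mathcal B(L)$. Continue the path through the matrices $(L+\Lambda)^{-1}$. First take $\Lambda=\rho kk^T$ with $\rho$ decreasing to 1, and then move $\Lambda$ linearly to $\kappa I$. Along this part,
$$g_d\big((L+\Lambda)^{-1}\big)=\frac{\det(L_d+\Lambda)}{\det(L+\Lambda)}>0 .$$
Indeed, $L_d$ is positive semidefinite with kernel spanned by $\bar d$, while $\Lambda$ is positive semidefinite with $\Lambda\bar d\ne0$. The path ends at $G(0)$. ∎

For a slack terminal, the threshold is also exact without the strong form of stability.

**Theorem 5.** *Consider the MTDC system (1) in model (I) or (S). If $(w^T\sigma)(k^T\sigma)<0$ for some $\sigma\in\{\pm1\}^n$, then no delay-independent controller meets Objectives 1 and 2. For $w=e_1$, such a controller exists if and only if $k_1\ge1/2$.*

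*Proof.* Take a controller that is stabilizing and meets the objectives at $\tau=0$. Give the delay $T$ to all links between terminals of opposite sign in $\sigma$, and the delay zero to the others. Let $P(s,\zeta)$ be $p(s,z)$ with $z_e=\zeta$ on the former links and $z_e=1$ on the latter. By (5), (8), (10) and (13),
$$P(0,-1)/P(0,1)=(w^T\sigma)(k^T\sigma)<0 .$$
So the real polynomial $P(0,\cdot)$ has a root in $(-1,1)$.

The polynomial $P(\cdot,0)$ is monic, so $P(\mathrm i\omega,0)\ne0$ for small $\omega>0$. By continuity of roots, we can fix $\omega>0$ such that $P(\mathrm i\omega,\cdot)$ has a nonzero root $e^{-\lambda_0}$ with $\operatorname{Re}\lambda_0>0$. Take $T=2\pi\nu/\omega$ with $\nu\in\mathbb N$, and substitute $s=\mathrm i\omega+\lambda/T$. The characteristic function becomes $P(\mathrm i\omega+\lambda/T,e^{-\lambda})$. As $\nu\to\infty$, it converges locally uniformly to $P(\mathrm i\omega,e^{-\lambda})\not\equiv0$. By Hurwitz's theorem, it has a zero near $\lambda_0$ for large $\nu$. The closed loop is then unstable.

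For $w=e_1$ and $\sigma=(1,-1,\dots,-1)$, the product is $2k_1-1$. So $k_1\ge1/2$ is necessary.

Now let $k_1\ge1/2$. Choose $K^P,K^I>0$ and walks $W_i$ from 1 to $i$, and use
$$\begin{aligned}u_1&=-K^PV_1-K^I\xi_1,\qquad \dot\xi_1=V_1,\\ T_f\dot u_i&=-u_i+\frac{k_i}{k_1}u_1(t-\tau_{W_i}),\qquad i\ne1.\end{aligned}\tag{15}$$
Every equilibrium meets both objectives. With only the first line connected and $I^{\rm inj}=0$, the derivative of $V^TCV+K^I\xi_1^2$ is $-2V^T(L+K^Pe_1e_1^T)V$. This is negative definite in $V$, and $V\equiv0$ forces $\xi_1=0$. So this inner loop is exponentially stable.

Let $-\Phi_i(s)$ be its transfer function from a current injected at terminal $i$ to $u_1$. Current balance gives $\Phi_i(0)=1$. The function $|\Phi_i(\mathrm i\omega)|^2$ is smooth, even and bounded. It is therefore at most $1+b\omega^2$ for some $b>0$ and all $i$.

Choose $T_f>\sqrt b$. By the maximum principle, $|\Phi_i(s)/(1+T_fs)|<1$ for $\operatorname{Re}s\ge0$, $s\ne0$. The characteristic function is a Hurwitz polynomial times
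$$1+\sum_{i\ne1}\frac{k_i}{k_1}\,\frac{\Phi_i(s)}{1+T_fs}\,e^{-s\tau_{W_i}} .$$
Since $\sum_{i\ne1}k_i/k_1\le1$, this factor has no zero with $\operatorname{Re}s\ge0$, $s\ne0$. At $s=0$ it equals $1/k_1$. ∎

### 5.3 Bandwidth and delay margin

If no terminal has half of the load, the margin has to be traded against speed. Let $\Theta(\varepsilon,\omega_B)$ be the supremum of the delay margin over all controllers that meet Objectives 1 and 2 and whose nominal response satisfies
$$\|X(\mathrm i\omega)-X_*(\mathrm i\omega)\|\le\varepsilon\quad\text{for }|\omega|\le\omega_B. \tag{16}$$

**Theorem 6.** *Consider the MTDC system (1) in model (I), where every link has an opposite link. Let $w=e_1$ and $\max_ik_i<1/2$. For all sufficiently small $\varepsilon>0$ and $\omega_B>0$,*
$$\pi\le\omega_B\,\Theta(\varepsilon,\omega_B)\le2\pi .$$

*Proof.* Each $k_i$ is less than the sum of the others, so these lengths form a nondegenerate polygon. Thus there is $d^\circ\in\mathbb T^n$ with $k^Td^\circ=0$ and with two entries that are linearly independent over $\mathbb R$. As a function of these two phases, (13) has an invertible real Jacobian at $d^\circ$. By the implicit function theorem, every complex matrix $X$ near $X_*(0)$ has $g_d(X)=0$ for some $d$, and $d\to d^\circ$ as $X\to X_*(0)$.

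For small $\varepsilon$ and $\omega_B$, this applies to $X(\mathrm i\omega_B)$ by (16). The equation $e^{-\mathrm i\omega_B\tau}=z(d)$ has a solution in $[0,2\pi/\omega_B)^q$. Theorem 3 gives the upper bound.

For the lower bound, let $\bar\tau<\pi/\omega_B$. The map $\zeta=(1-s)/(1+s)$ sends the frequency ranges $|\omega|\le\omega_B$ and $\pi/\bar\tau\le|\omega|\le\infty$ to two disjoint arcs of $\mathbb T$. Their union has a connected complement. By Runge's theorem, a matrix polynomial in $\zeta$ approximates $G^{-1}(X_*-G)G^{-1}$ on the first arc and $0$ on the second, as closely as desired. By conjugate symmetry its coefficients can be taken real, and a small constant correction makes it exact at $s=0$.

This gives a stable $Q$, which Lemma 3 realizes. We may assume that it meets the objectives and (16), and that $\|Q\Delta_d\|<1$ for $\omega\ge\pi/\bar\tau$ and all $d$. Any solution of (11) then has $\omega<\pi/\bar\tau$ and nonconstant $d$. Some link $e$ has $z(d)_e\ne1$, and with its opposite $e'$ it satisfies $\omega(\tau_e+\tau_{e'})\ge2\pi$. Hence $\tau^*(X)\ge\bar\tau$. Apply Theorem 3 and let $\bar\tau\uparrow\pi/\omega_B$. ∎

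## 6. Example

The test system of Andreasson et al. (2013) has four terminals, $w=e_1$ and $k_i=1/4$. Communication takes place over the ring with edges $12$, $13$, $24$ and $34$. Their controller is
$$u=K^P(\hat V-V),\qquad\dot{\hat V}=-e_1e_1^TV-\gamma L_c(\hat V-V),$$
where $K^P$ is a diagonal gain matrix and $L_c$ is the communication Laplacian. For gains that are stabilizing at $\tau=0$, Theorem 3 gives the best margin of any implementation. The second equation in (11) becomes
$$\det\big[(\mathrm i\omega I+\gamma L_c)(K^P)^{-1}(\mathrm i\omega C+L_d)+\mathrm i\omega I+e_1e_1^T\big]=0 .$$

In their simulations, each terminal delays its own averaging signal by the common link delay. This is model (R), in which $\mathcal S$ contains every stabilizing controller. Lemma 3 with $Q_t=tQ$ and Theorem 1 give an implementation that has the same nominal response and is stable for every delay. The instability seen there is thus a property of the implementation.

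In models (I) and (S) the objectives themselves are the cause. Since $k_1<1/2$, Theorem 5 shows that every controller meeting them has a finite margin.

In model (C), the ring has the colouring $\sigma=(1,-1,-1,1)$, and $k^T\sigma=0$. By Theorem 4, no strongly delay-independent controller meets the objectives. One does as soon as the edge $14$ is added.

Finally, in the proof of Theorem 6 we may take $d^\circ=(1,-1,-e^{\mathrm i\theta},e^{\mathrm i\theta})$ for any small $\theta>0$. All link phases then lie in $[\pi-\theta,\pi+\theta]$. The lower bound of Theorem 6 is therefore asymptotically exact for this system:
$$\lim_{\varepsilon,\,\omega_B\to0}\ \omega_B\,\Theta(\varepsilon,\omega_B)=\pi .$$

## 7. Discussion and Conclusions

For the MTDC model (1), the best delay margin of a linear design is set by the delay patterns whose round trips all have zero phase. With independent or symmetric delays, an infinite margin is compatible with slack-terminal regulation and power sharing exactly when the slack terminal takes at least half of the load. For general plants, strong delay independence reduces to a connectivity condition without delays.

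The results have three limitations. First, they concern linear time-invariant controllers of retarded type and constant delays, so adaptive schemes are not covered. Second, for general $w$, Theorem 4 classifies only strong delay independence. Plain delay independence is not decided here in borderline cases such as $w=k$. Third, the construction (6) may need very many relayed signals, and it guarantees no convergence rate at nonzero delay. A natural next question is how closely $\tau^*(X)$ can be approached with a fixed number of signals per link.
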